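\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\vert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\vert}
\newcommand{\cb}{\mathrm{cb}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Generalization of Trained Quantum Embeddings:\\
a Khintchine Inequality for Quantum Combs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Banchi, Pereira and Pirandola bounded the generalization error of a quantum
classifier by a R\'enyi mutual information, for an embedding fixed in advance.
What changes when the embedding is trained too? We consider circuits in which
the data enter through $L$ given channels, possibly noisy, on at most $n$ qubits
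each, while the layers between them are arbitrary trainable channels with
unrestricted quantum memory. For binary classification and any list of inputs,
we determine the Rademacher complexity of these circuits up to a factor
$O(n^{1/2}L^{3/2})$. It is given by the largest expected trace norm of a
single-layer gradient on random labels, evaluated at a circuit chosen before the
labels are drawn. The proof rests on a Khintchine inequality for completely
bounded multilinear forms, which covers the diamond norm and the norms of
quantum combs. For $L=1$, training an entangled probe raises the complexity by at
most $O(\sqrt n)$ over the worst fixed probe, and this order is optimal. For
$L=2$ the ratio can be exponential in $n$. We also show that, for the linear loss
and any number of classes, the mutual information bound extends to trained
embeddings at a cost of order $\sqrt{nL}$, provided the information is maximized
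over all circuits. The information of the trained circuit alone is not enough,
even if it is at most one bit at every layer.
\end{abstract}

\maketitle

\section{Introduction}

A quantum classifier maps an input $x$ to a state $\rho(x)$ and predicts a class
by measuring it. In many applications the map is itself learnt. A data
re-uploading circuit alternates $x$-dependent gates with trainable ones
\cite{perez,lloyd}. A quantum sensor sends a probe to an object, processes what
comes back and sends it again, and each of these steps can be tuned on examples.

Banchi, Pereira and Pirandola \cite{bpp} showed that a measurement trained on $T$
examples has generalization error $O(\sqrt{\mathcal B/T})$, where
$\log_2\mathcal B=I_2(X{:}Q)$ is a R\'enyi mutual information between the input
and the state (see also Ref.~\cite{bpjs}). This led them to propose training
embeddings with an information bottleneck. Their theorem, however, assumes that
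the embedding does not depend on the training set. The same restriction is a
known obstacle for the classical information bottleneck \cite{hafez,kawaguchi}.

Other approaches do allow a trained embedding. They count trainable gates
\cite{carofew} or the frequencies of a Hamiltonian encoding \cite{caroenc}, use
PAC-Bayesian or margin arguments \cite{pacbayes,margin}, or involve the
information that the learner retains about the training set \cite{caroinfo}.
Learning only a state \cite{aaronson}, or only a measurement \cite{chy}, is also
well studied. To our knowledge, no earlier result determines, for an arbitrary
given family of data channels, how much a fully trainable circuit can overfit.
The difficulty is that the adaptive strategies, or quantum combs \cite{gw,cdp},
form a set with exponentially many parameters, so a union bound over them loses
an exponential factor.

Here we answer this question up to a polynomial factor, for binary
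classification with unrestricted trainable layers. Sec.~\ref{s:model} defines the
model. In Sec.~\ref{s:main} we state the main results: a two-sided estimate of the
Rademacher complexity in terms of single-layer gradients, the Khintchine
inequality behind it, and a mutual information bound for trained embeddings.
Sec.~\ref{s:prop} compares trained and fixed embeddings and shows why the
hypotheses are needed. Sec.~\ref{s:appl} applies the results to sample complexity
and adaptive sensing, and Sec.~\ref{s:conc} concludes. The longer proofs are in
the appendices.

\section{Fixed vs trained embeddings}\label{s:model}

Inputs $x$ belong to a countable set, and all Hilbert spaces are finite
dimensional. We are given \emph{data channels} $\mathcal E^x_\ell$ from a system
$B_\ell$ to a system $A_{\ell+1}$, for $\ell=1,\dots,L$. Each of these systems has
dimension at most $2^n$, with $n,L\ge1$. The dependence on $x$ is arbitrary.

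A \emph{circuit} $h$ consists of memory systems $W_1,\dots,W_L$ of any dimension,
channels $\mathcal V_\ell$ from $A_\ell W_{\ell-1}$ to $B_\ell W_\ell$, and a POVM
$\{\Pi_c\}$ on $A_{L+1}W_L$ with one outcome for each of $N_C$ classes. We take
$A_1=W_0=\mathbb C$, so $\mathcal V_1$ prepares a probe state. The embedding is
\begin{equation}
\rho_h(x)=\mathcal E^x_L\circ\mathcal V_L\circ\cdots\circ
\mathcal E^x_1\circ\mathcal V_1(1),
\end{equation}
where the data channels act trivially on the memory. Everything in $h$ may be
trained. Pooling, intermediate measurements and feedback are special cases.

\subsection*{Risk and Rademacher complexity}

The training set $\mathcal T=\{(c_k,x_k)\}_{k=1}^T$ is drawn independently from a
distribution $P$. As in Ref.~\cite{bpp} we use the linear loss
$1-\Tr[\Pi_c\rho_h(x)]$. Its average over $P$ is the risk $R(h)$, and its average
over $\mathcal T$ is the training error $R^{\mathcal T}(h)$.

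For two classes $c=\pm1$, let $M=\Pi_+-\Pi_-$ and $m_h(x)=\Tr[M\rho_h(x)]$. The
loss is then $(1-c\,m_h(x))/2$. The Rademacher complexity on the inputs
$x_1,\dots,x_T$ is
\begin{equation}
\mathcal C=\E_\sigma\sup_h\frac1T\sum_{k=1}^T\sigma_k\,m_h(x_k),
\label{e:C}
\end{equation}
where the $\sigma_k$ are independent uniform signs. It measures how well the
circuits can fit random labels. The standard symmetrization inequalities
\cite[Ch.~4]{wainwright} give
\begin{equation}
\frac14\Big(\E_{\mathcal T}\,\mathcal C-\frac1{\sqrt T}\Big)\le
\E_{\mathcal T}\sup_h\big|R(h)-R^{\mathcal T}(h)\big|\le\E_{\mathcal T}\,\mathcal C .
\label{e:sym}
\end{equation}

If the embedding $\rho(x)$ is fixed and only $M$ is trained, the complexity is
$\E_\sigma\|\frac1T\sum_k\sigma_k\rho(x_k)\|_1$. Ref.~\cite{bpp} bounds its mean by
$\sqrt{\mathcal B/T}$, where
\begin{equation}
\mathcal B=\Big(\Tr\sqrt{\E_x\,\rho(x)^2}\Big)^2
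=\min_\tau\,\E_x\Tr\big[\rho(x)\,\tau^{-1}\rho(x)\big].
\label{e:B}
\end{equation}
The minimum is over states $\tau$ whose support contains that of $\E_x\rho(x)$.
The second equality follows from the Cauchy--Schwarz inequality, with minimizer
$\tau\propto\sqrt{\E_x\rho(x)^2}$.

\section{Generalization bounds for trained embeddings}\label{s:main}

\subsection{Gradients determine the complexity}

Fix a binary circuit $h$ and a layer $\ell\le L$. Let $\rho_\ell(x)$ be the state
just after $\mathcal V_\ell$. Let $M_\ell(x)$ be the observable $M$ propagated back
to the same point, so that $m_h(x)=\Tr[M_\ell(x)\rho_\ell(x)]$. Define
\begin{equation}
\nabla_\ell(x)=-i\,[\rho_\ell(x),M_\ell(x)]\quad(\ell\le L),
\qquad \nabla_{L+1}(x)=\rho_h(x).
\end{equation}
If a gate $e^{-i\theta H}$ is inserted after $\mathcal V_\ell$, the derivative of
$m_h(x)$ at $\theta=0$ is $\Tr[H\nabla_\ell(x)]$. Likewise $\nabla_{L+1}$ is the
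gradient with respect to $M$. Set
\begin{equation}
\mathcal D_\ell=\sup_h\,\E_\sigma\Big\|\frac1T\sum_{k=1}^T\sigma_k
\nabla_\ell(x_k)\Big\|_1 .
\label{e:D}
\end{equation}
In Eq.~\eqref{e:D}, unlike Eq.~\eqref{e:C}, the supremum is outside the
expectation. The circuit may depend on the inputs but not on the signs. In
particular, $\mathcal D_{L+1}$ is the largest complexity of a fixed embedding.

\begin{thm}\label{t:main}
For binary classification, any data channels on at most $n$ qubits and any
inputs $x_1,\dots,x_T$,
\begin{equation}
\frac12\max_{1\le\ell\le L+1}\mathcal D_\ell\;\le\;\mathcal C\;\le\;
40\sqrt{nL}\,\sum_{\ell=1}^{L+1}\mathcal D_\ell .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{a:circuits}. The two sides differ by a factor of at
most $80(L+1)\sqrt{nL}$, whatever the number of samples or of trainable
parameters.

The upper bound passes from local to global information. Suppose that at every
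fixed circuit the gradient on random labels is small on average. One could still
imagine that each labelling has its own narrow optimum, reached only by tuning
many layers together. Theorem~\ref{t:main} rules this out, up to the stated factor.

\subsection{A Khintchine inequality}

Theorem~\ref{t:main} follows from a statement about arbitrary tensors. Let
$A_1,B_1,\dots,A_K,B_K$ be any spaces with fixed orthonormal bases, and let $D$ be
the product of their dimensions. Consider contractions
\begin{equation}
V_j:A_j\otimes W_{j-1}\to B_j\otimes W_j,\qquad j=1,\dots,K,
\end{equation}
where $W_0=W_K=\mathbb C$ and the other $W_j$ are arbitrary. Write
$V_j^{ba}=\bra bV_j\ket a$, which maps $W_{j-1}$ to $W_j$. For a tensor
$t\in\bigotimes_j(A_j\otimes B_j)$ define
\begin{equation}
t[V_1,\dots,V_K]=\sum_{a,b}t(a_1,b_1,\dots,a_K,b_K)\,
V_K^{b_Ka_K}\cdots V_1^{b_1a_1},
\qquad \|t\|_\cb=\sup_V\big|t[V]\big| .
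\end{equation}
This is the completely bounded norm of a multilinear form \cite{cs}, which is
also used to describe quantum query algorithms \cite{abp}.

\begin{thm}\label{t:kh}
For tensors $t_1,\dots,t_T$ let
\begin{equation}
w_j=\sup_{(V_i)_{i\ne j}}\E_\sigma\sup_{V_j}\Big|\sum_k\sigma_k\,t_k[V]\Big|,
\end{equation}
where the outer supremum includes the choice of all the spaces $W_i$. Then
\begin{equation}
\max_jw_j\;\le\;\E_\sigma\Big\|\sum_k\sigma_kt_k\Big\|_\cb\;\le\;
8\sqrt{2\ln(D+1)}\,\sum_{j=1}^Kw_j .
\end{equation}
\end{thm}

The proof, in Appendix~\ref{a:kh}, joins the two known noncommutative Khintchine
inequalities. The trace-norm inequality \cite{lpp,hm} and a minimax argument split
the tensors, at each position $j$, into a part controlled from the future and a
part controlled from the past. An operator inequality of Lin, Kim and Hsieh
\cite{lkh} shows that each kind of control persists when $j$ moves in the
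appropriate direction. The difference of two consecutive splittings is therefore
controlled from both sides, which is what the operator-norm inequality
\cite{tropp} requires. Summing the differences recovers the original tensors.

\subsection{Mutual information}

Let $\mathcal B^*$ be the supremum of $\mathcal B$ over all embeddings $\rho_h$, for
the distribution $P$. Let $\hat{\mathcal B}^*$ be the same quantity for the
empirical distribution of $x_1,\dots,x_T$. Lemma~1 of Ref.~\cite{bpp} states that
$\E\|X\|_1\le\Tr\sqrt{\E XX^\dagger}$. Apply it to
$X=\sum_k\sigma_k\rho_\ell(x_k)M_\ell(x_k)$, using $M_\ell^2\le\openone$, and to
$X=\sum_k\sigma_k\rho_h(x_k)$. A circuit can store $\rho_\ell(x)$ in its memory
until the end, and $\mathcal B$ obeys data processing \cite{petz}. Hence
\begin{equation}
\mathcal D_\ell\le2\sqrt{\hat{\mathcal B}^*/T}\qquad(1\le\ell\le L+1).
\label{e:DB}
\end{equation}
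A direct argument, given in Appendix~\ref{a:circuits}, has a better dependence on
$L$ and allows any number of classes.

\begin{thm}\label{t:info}
For any data channels on at most $n$ qubits, any $P$ and any $\delta\in(0,1)$, with
probability at least $1-\delta$ all circuits $h$ satisfy
\begin{equation}
R(h)\le R^{\mathcal T}(h)+
\sqrt{\frac{2\,\mathcal B^*\ln(4^{nL}N_C/\delta)}{T}} .
\end{equation}
\end{thm}

Thus, for a fixed number of classes, the criterion $T\gg\mathcal B$ of
Ref.~\cite{bpp} becomes $T\gg nL\,\mathcal B^*$ when every layer is trained.

\section{Properties of trained embeddings}\label{s:prop}

The propositions in this section are proved in Appendix~\ref{a:examples}.

\emph{Training a probe costs little}: For $L=1$ the supremum in Eq.~\eqref{e:C} is
a diamond norm, and the fixed embeddings alone determine the complexity.

\begin{cor}\label{c:diamond}
For any channels $\mathcal E_1,\dots,\mathcal E_T$ with common input and output
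systems of at most $n$ qubits each,
\begin{equation}
\E_\sigma\Big\|\sum_k\sigma_k\mathcal E_k\Big\|_\diamond\le
160\sqrt n\,\sup_\psi\,\E_\sigma\Big\|\sum_k\sigma_k
(\mathcal E_k\otimes\mathrm{id})(\psi)\Big\|_1 ,
\end{equation}
where $\psi$ ranges over states of the input and a reference system. The order
$\sqrt n$ is optimal.
\end{cor}

\begin{proof}
The probe $\rho_1$ does not depend on $x$, so the argument for Eq.~\eqref{e:DB}
gives $\mathcal D_1\le2/\sqrt T$. Taking a trace and using the scalar Khintchine
inequality gives $\mathcal D_2\ge\E|\sum_k\sigma_k|/T\ge1/\sqrt{2T}$. By
Theorem~\ref{t:main}, $\mathcal C\le40(1+2\sqrt2)\sqrt n\,\mathcal D_2$.

For optimality let $T=n$, and let $\mathcal E_k$ measure all $n$ qubits in the
computational basis and output the $k$th bit. A probe encoding $\sigma$ shows that
the left side equals $n$. For a fixed probe, condition on the measured string $y$.
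The triangle inequality bounds the expected trace norm by
$\max_y\sum_{b=0,1}\E|\sum_{k:y_k=b}\sigma_k|\le\sqrt{2n}$.
\end{proof}

\emph{Training a hidden layer can cost much more}: Take inputs $k=1,\dots,T$ and
$L=2$. The first data channel prepares a given state $\omega_k$. The second acts on
$\mathbb C^{T+1}$ and outputs only the one-bit result of the measurement
\begin{equation}
\tfrac12(\openone\pm O_k),\qquad O_k=\ket0\bra k+\ket k\bra0 .
\label{e:Ok}
\end{equation}

\begin{prop}\label{p:hidden}
Consider these data channels, and let $\mathcal B$ be the quantity \eqref{e:B} for
the uniform ensemble $\{\omega_k\}$.

(a) For every choice of the states $\omega_k$, we have
$\mathcal C\ge\sqrt{\mathcal B/T}$ and $\hat{\mathcal B}^*\le2\mathcal B$.

(b) For every $T\ge4$ there are pure states $\omega_k$ on $\mathbb C^{T+1}$ with
$\mathcal C\ge T^{-1/4}$ and $\mathcal D_3\le6\,T^{-1/2}$.
\end{prop}

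By part (a), Theorem~\ref{t:main} and Eq.~\eqref{e:DB}, the complexity of this
architecture equals $\sqrt{\mathcal B/T}$ up to a factor $O(\sqrt n)$, for every
ensemble. So the mutual information of Ref.~\cite{bpp} is the right measure of what
a state can contribute at a hidden layer. By part (b) with $T=2^n-1$, the ratio
between trained and fixed embeddings can be exponential in $n$. The hidden-layer
terms in Theorem~\ref{t:main} therefore cannot be omitted.

\emph{The information of the trained circuit is not enough}: One might hope to
replace $\mathcal B^*$ in Theorem~\ref{t:info} by the information of the circuit
that training returns. A classical counterexample is known when the information
is constrained only at the output of the encoder \cite{hafez,kawaguchi}. In our
setting the replacement fails even if it is constrained at every layer.

\begin{prop}\label{p:code}
For every $L$ there are unitary data channels on
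$n=L\lceil\log_2(L+2)\rceil$ qubits, with inputs $x\in\{0,1\}^L$, such that:

(a) Every Boolean function of $x$ is computed without error by a circuit whose
states satisfy $\mathcal B\le2$ before and after every data channel, for every
input distribution.

(b) Every Boolean function of $x$ is also computed without error by a circuit
with a fixed initial state, a fixed observable and $L+1$ trainable diagonal
unitaries. In this restricted family, for any $T$ inputs, the expected trace norm
of the gradient on random labels along diagonal generators is at most $2/\sqrt T$,
at every circuit and for every trainable gate.
\end{prop}

In part (a), take uniform inputs with deterministic labels, and choose the
function that is right on the training inputs and wrong elsewhere. Then
$R^{\mathcal T}=0$ and $R\ge1-T2^{-L}$, with at most one bit of information at each
layer.

\emph{The layers must be unrestricted}: In part (b) the restricted family has
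complexity $1$ on all $T=2^L$ inputs, although its gradients are exponentially
small. Our upper bounds apply to any subfamily of circuits, but the suprema
defining $\mathcal D_\ell$ and $\mathcal B^*$ must still be taken over all circuits.

\section{Applications}\label{s:appl}

\subsection{Sample complexity}

The gradients also govern learning algorithms other than empirical risk
minimization. Let $\Gamma(T)$ be the supremum of $\max_\ell\mathcal D_\ell$ over all
lists of $T$ inputs. The excess risk of a classifier is its risk minus
$\inf_hR(h)$.

\begin{cor}
For binary classification and every $P$, empirical risk minimization with $T$
examples has expected excess risk at most $40(L+1)\sqrt{nL}\,\Gamma(T)$.
Conversely, suppose $\Gamma(T)>\epsilon$. Then every algorithm that uses at most
$\epsilon T/4$ examples has expected excess risk greater than $\epsilon/8$ for some
$P$, even if its output need not be a circuit.
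\end{cor}

\begin{proof}
The first claim follows from Eq.~\eqref{e:sym} and Theorem~\ref{t:main}. For the
second, choose inputs with $\mathcal C>\epsilon/2$. Draw $\sigma$ at random and let
$P$ be the law of $(\sigma_k,x_k)$ for a uniform index $k$. On average over
$\sigma$, the optimal risk is $(1-\mathcal C)/2$. The output of the algorithm is
independent of the signs whose indices were not sampled, so its average risk is
at least $(1-\epsilon/4)/2$.
\end{proof}

Hence a family of such architectures can be learnt for all distributions from
$\mathrm{poly}(n,L,1/\epsilon)$ examples if and only if $\Gamma(T)\le\epsilon$ for
some $T=\mathrm{poly}(n,L,1/\epsilon)$.

\subsection{Adaptive sensing}

Ref.~\cite{bpp} conjectured that, for suitable data, $\mathcal B$ grows only
polynomially with the number of copies of a state. For smooth channels of full
Kraus rank, polynomial growth holds for all adaptive strategies at once.

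\begin{prop}\label{p:sensing}
Let the inputs lie in $[0,1]^p$, and let all $L$ data channels equal
$\mathcal E^x$, with positive definite unnormalized Choi operator $J^x$. Suppose
that for some $\kappa>0$ and all $x,y\in[0,1]^p$,
\begin{equation}
\Tr_{\rm out}\big[J^x(J^y)^{-1}J^x\big]\le
\big(1+\kappa\|x-y\|_\infty^2\big)\openone .
\end{equation}
Then $\mathcal B^*\le e\,\lceil\sqrt{\kappa L}\,\rceil^p$ for every $P$.
\end{prop}

The left side of the hypothesis equals
$\openone+\Tr_{\rm out}[\Delta(J^y)^{-1}\Delta]$ with $\Delta=J^x-J^y$. It therefore
holds whenever $J^x$ is positive definite and Lipschitz in $x$. For a fixed family
of this kind, Theorem~\ref{t:info} shows that $O(L^{1+p/2}/\epsilon^2)$ examples
suffice to train the probe, all the controls and the measurement.

\section{Conclusions}\label{s:conc}

For binary classifiers with unrestricted trainable layers, we have determined the
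Rademacher complexity up to a factor $O(n^{1/2}L^{3/2})$, for every family of data
channels. It is set by the first-order response of a single layer to random
labels. The mutual information of Ref.~\cite{bpp} still bounds the generalization
error of trained embeddings once it is maximized over all circuits, and its
square root over $\sqrt T$ is attained by a hidden layer.

We do not know the optimal power of $L$ in Theorem~\ref{t:main}. Nor do we
characterize circuits with bounded memory or restricted gates, for which our
results give only upper bounds. Proposition~\ref{p:code} shows that restricted
gates can behave very differently.

\appendix

\section{Derivation of the Khintchine inequality}\label{a:kh}

\subsection{Tools}

We identify a vector $z\in E\otimes F$ with its matrix of coefficients. Then
$(X\otimes Y)z$ corresponds to $XzY^{\mathsf T}$, and the marginals of $\ket z\bra z$
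on $E$ and $F$ are $zz^\dagger$ and $(z^\dagger z)^{\mathsf T}$. Identity factors are
omitted when no confusion can arise. We use three published results.

\emph{Trace-norm Khintchine inequality} \cite{lpp}, with the constant of
Ref.~\cite{hm}. Any matrices $s_k$ of a common shape can be written as
$s_k=s_k'+s_k''$ with
\begin{equation}
\Tr\sqrt{\textstyle\sum_ks_k'^\dagger s_k'}+
\Tr\sqrt{\textstyle\sum_ks_k''s_k''^\dagger}
\le\sqrt3\;\E_\sigma\Big\|\sum_k\sigma_ks_k\Big\|_1 .
\label{e:K1}
\end{equation}

\emph{Operator-norm Khintchine inequality} \cite[Thm.~4.1.1]{tropp}. If the
$d_1\times d_2$ matrices $z_k$ satisfy $\sum_kz_kz_k^\dagger\le\gamma^2\openone$ and
$\sum_kz_k^\dagger z_k\le\gamma^2\openone$, then
\begin{equation}
\E_\sigma\Big\|\sum_k\sigma_kz_k\Big\|_\infty\le\gamma\sqrt{2\ln(d_1+d_2)} .
\label{e:K2}
\end{equation}

\emph{Minimax theorem} \cite{sion}. Let a continuous function be affine in a first
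variable ranging over a compact convex set, and convex in a second variable
ranging over a convex set. Then the maximum over the first and the infimum over
the second can be exchanged.

We also need the inequality of Lin, Kim and Hsieh \cite{lkh}, whose proof is short.

\begin{lemma}\label{l:lkh}
If $\Theta\ge0$ on $E\otimes B$ and $Z>0$ on $B\otimes F$, then
$\Theta\otimes(\Tr_BZ)^{-1}\le(\Tr_B\Theta)\otimes Z^{-1}$.
\end{lemma}

\begin{proof}
Let $Y=\Tr_BZ$ and $\ket\Omega=\sum_b\ket{bb}\in B'\otimes B$, where $B'$ is a copy
of $B$. The map $J=(\openone_{B'}\otimes Z^{1/2})(\ket\Omega\otimes Y^{-1/2})$
satisfies $J^\dagger J=\openone$. Hence $JJ^\dagger\le\openone$, that is,
$\ket\Omega\bra\Omega\otimes Y^{-1}\le\openone_{B'}\otimes Z^{-1}$. A rank-one $\Theta$
has the form $G\ket\Omega\bra\Omega G^\dagger$ with $G:B'\to E$, and then
$\Tr_B\Theta=GG^\dagger$. Conjugating by $G$ proves this case. The general case
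follows by linearity in $\Theta$.
\end{proof}

\subsection{Past and future}

For $0\le j\le K$ let $E_j=\bigotimes_{i\le j}(A_i\otimes B_i)$ and
$F_j=\bigotimes_{i>j}(A_i\otimes B_i)$. Contractions $V_1,\dots,V_K$ define linear
maps $u_j:E_j\to W_j$ and $v_j:F_j\to W_j$, whose columns are
\begin{equation}
V_j^{b_ja_j}\cdots V_1^{b_1a_1}\qquad\text{and}\qquad
\big(V_K^{b_Ka_K}\cdots V_{j+1}^{b_{j+1}a_{j+1}}\big)^{\mathsf T},
\end{equation}
respectively. Reading $t$ as a matrix across $E_j|F_j$, we have
\begin{equation}
t[V]=\Tr\big[u_j\,t\,v_j^{\mathsf T}\big].
\label{e:cut}
\end{equation}
Let $\mathcal P_j$ be the set of all possible Gram matrices $u_j^\dagger u_j$, and
$\mathcal Q_j$ the set of all possible $v_j^\dagger v_j$. Thus
$\mathcal P_0=\mathcal Q_K=\{1\}$. The next lemma is the subnormalized form of the
usual description of combs \cite{gw,cdp}.

\begin{lemma}\label{l:gram}
For $1\le j\le K$,
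\begin{align}
\mathcal P_j&=\{\Theta\ge0:\ \Tr_{B_j}\Theta\le\Theta'\otimes\openone_{A_j}
\text{ for some }\Theta'\in\mathcal P_{j-1}\},\\
\mathcal Q_{j-1}&=\{\Xi\ge0:\ \Tr_{A_j}\Xi\le\openone_{B_j}\otimes\Xi'
\text{ for some }\Xi'\in\mathcal Q_j\}.
\end{align}
All these sets are compact and convex, and contain positive definite elements.
\end{lemma}

\begin{proof}
Move the index $b_j$ of $u_j$ from the input to the output. This gives a map
$\tilde u:E_{j-1}\otimes A_j\to B_j\otimes W_j$ with
$\tilde u^\dagger\tilde u=\Tr_{B_j}u_j^\dagger u_j$. The definition of $u_j$ says that
$\tilde u=V_j(u_{j-1}\otimes\openone_{A_j})$. Given any $u_j$ and $u_{j-1}$, a
contraction $V_j$ with this property exists exactly when
$\tilde u^\dagger\tilde u\le u_{j-1}^\dagger u_{j-1}\otimes\openone$. This proves the
first formula.

Reversing the order of the positions and replacing each $V_j$ by the contraction
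$V_j^{\mathsf T}$ exchanges past with future and $A_j$ with $B_j$. This symmetry gives
the second formula. The last claim follows by induction.
\end{proof}

For $X\ge0$ on $E_j$ and $Y\ge0$ on $F_j$, put
$p_j(X)=\max_{\Theta\in\mathcal P_j}\Tr[\Theta X]$ and
$q_j(Y)=\max_{\Xi\in\mathcal Q_j}\Tr[\Xi Y]$. For a family of tensors $t=(t_k)$ define
\begin{align}
\alpha_j(t)^2&=\inf_{Y>0}\;q_j(Y)\,\max_{\Theta\in\mathcal P_j}
\sum_k\bra{t_k}\Theta\otimes Y^{-1}\ket{t_k},\\
\beta_j(t)^2&=\inf_{X>0}\;p_j(X)\,\max_{\Xi\in\mathcal Q_j}
\sum_k\bra{t_k}X^{-1}\otimes\Xi\ket{t_k}.
\end{align}
The symmetry above exchanges $\alpha$ and $\beta$. Optimizing over the scale of $Y$
gives
\begin{equation}
2\alpha_j(t)=\inf_{Y>0}\Big[q_j(Y)+\max_{\Theta\in\mathcal P_j}
\sum_k\bra{t_k}\Theta\otimes Y^{-1}\ket{t_k}\Big].
\label{e:additive}
\end{equation}
The function $(s,Y)\mapsto\bra sY^{-1}\ket s$ is jointly convex. Hence the bracket is
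jointly convex and positively homogeneous in $(t,Y)$. It follows that $\alpha_j$,
and likewise $\beta_j$, obeys the triangle inequality.

\begin{lemma}\label{l:mono}
For $1\le j\le K$ we have $\alpha_j\le\alpha_{j-1}$ and $\beta_{j-1}\le\beta_j$.
Moreover, $\beta_0\le\alpha_0$ and $\alpha_K\le\beta_K$.
\end{lemma}

\begin{proof}
Let $Y>0$ on $F_{j-1}=A_j\otimes B_j\otimes F_j$. Let $Z$ range over the operators on
$B_j\otimes F_j$ with $\openone_{A_j}\otimes Z\ge Y$, which are all positive definite.
Lemma~\ref{l:gram}, semidefinite programming duality (the constraint on $Z$ is
strictly feasible) and the minimax theorem give
\begin{equation}
q_{j-1}(Y)=\max_{\Xi'\in\mathcal Q_j}\inf_Z\Tr[(\openone_{B_j}\otimes\Xi')Z]
=\inf_Z\,q_j(\Tr_{B_j}Z).
\label{e:dual}
\end{equation}
Take $\Theta\in\mathcal P_j$, with $\Theta'\in\mathcal P_{j-1}$ as in
Lemma~\ref{l:gram}. By Lemma~\ref{l:lkh},
\begin{equation}
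\Theta\otimes(\Tr_{B_j}Z)^{-1}\le(\Tr_{B_j}\Theta)\otimes Z^{-1}
\le\Theta'\otimes\openone_{A_j}\otimes Z^{-1}\le\Theta'\otimes Y^{-1}.
\end{equation}
Use $\Tr_{B_j}Z$ in the definition of $\alpha_j$. Taking the infimum over $Z$ with
Eq.~\eqref{e:dual}, and then over $Y$, gives $\alpha_j\le\alpha_{j-1}$.

For $\Xi\in\mathcal Q_0$ and $Y>0$ on $F_0$ we have
$Y^{1/2}\Xi Y^{1/2}\le\Tr[\Xi Y]\openone$, so $\Xi\le q_0(Y)Y^{-1}$. Since
$\mathcal P_0=\{1\}$, this gives $\beta_0\le\alpha_0$. The other two claims follow by
symmetry.
\end{proof}

\subsection{Control from both sides}

\begin{lemma}\label{l:both}
If $\alpha_j(t)\le\gamma$ and $\beta_j(t)\le\gamma$ for the same $j$, then
$\E_\sigma\|\sum_k\sigma_kt_k\|_\cb\le2\gamma\sqrt{2\ln(D+1)}$.
\end{lemma}

\begin{proof}
By a limiting argument we may assume that both hypotheses are strict. Then there
are $X,Y>0$ with $p_j(X)=q_j(Y)=1$ such that
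\begin{equation}
X_1=\sum_k\Tr_{F_j}\big[Y^{-1/2}\ket{t_k}\bra{t_k}Y^{-1/2}\big],\qquad
Y_1=\sum_k\Tr_{E_j}\big[X^{-1/2}\ket{t_k}\bra{t_k}X^{-1/2}\big]
\end{equation}
satisfy $p_j(X_1)\le\gamma^2$ and $q_j(Y_1)\le\gamma^2$. Set
\begin{equation}
\tilde X=X+X_1/\gamma^2,\qquad\tilde Y=Y+Y_1/\gamma^2,\qquad
z_k=(\tilde X^{-1/2}\otimes\tilde Y^{-1/2})\,t_k .
\end{equation}
Since $\tilde Y^{-1}\le Y^{-1}$, we have
$\sum_kz_kz_k^\dagger\le\tilde X^{-1/2}X_1\tilde X^{-1/2}\le\gamma^2\openone$. In the
same way $\sum_kz_k^\dagger z_k\le\gamma^2\openone$. For all signs and all $V$,
Eq.~\eqref{e:cut} and H\"older's inequality give
\begin{equation}
\Big|\sum_k\sigma_kt_k[V]\Big|\le
\|u_j\tilde X^{1/2}\|_2\,\Big\|\sum_k\sigma_kz_k\Big\|_\infty\|v_j\tilde Y^{1/2}\|_2
\le2\,\Big\|\sum_k\sigma_kz_k\Big\|_\infty ,
\end{equation}
because $p_j(\tilde X)\le2$ and $q_j(\tilde Y)\le2$. The right side does not depend
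on $V$. Now apply Eq.~\eqref{e:K2}, with $\dim E_j+\dim F_j\le D+1$.
\end{proof}

\subsection{Splitting at one position}

\begin{lemma}\label{l:split}
For each $1\le j\le K$ there are families $f$ and $g$ with $t=f+g$,
$\alpha_{j-1}(f)\le2w_j$ and $\beta_j(g)\le2w_j$.
\end{lemma}

\begin{proof}
Let $\Theta\in\mathcal P_{j-1}$ and $\Xi\in\mathcal Q_j$. For a family $f$, with
$g=t-f$, and operators $Z>0$ on $B_j\otimes F_j$ and $G>0$ on $E_{j-1}\otimes A_j$,
define $\Phi=\Phi_1+\Phi_2$ by
\begin{align}
\Phi_1&=\Tr[(\Theta\otimes\openone_{A_j})G]+
\sum_k\bra{f_k}\Theta\otimes\openone_{A_j}\otimes Z^{-1}\ket{f_k},\\
\Phi_2&=\Tr[(\openone_{B_j}\otimes\Xi)Z]+
\sum_k\bra{g_k}G^{-1}\otimes\openone_{B_j}\otimes\Xi\ket{g_k}.
\end{align}
No term contains both $\Theta$ and $\Xi$. Thus $\Phi$ is affine in the pair
$(\Theta,\Xi)$. It is also nonnegative and jointly convex in $(f,Z,G)$.

Suppose first that $\Theta$ and $\Xi$ are positive definite. Read
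$s_k=(\Theta^{1/2}\otimes\Xi^{1/2})t_k$ as a matrix across $E_{j-1}A_j|B_jF_j$. Fix
contractions $(V_i)_{i\ne j}$ with Gram matrices $\Theta$ and $\Xi$. Then
$\sum_k\sigma_kt_k[V]$ is the pairing of $V_j$ with the matrix
$(u_{j-1}\otimes v_j)\sum_k\sigma_kt_k$. Its supremum over $V_j$ is the trace norm of
that matrix. By polar decomposition of $u_{j-1}$ and $v_j$, this equals
$\|\sum_k\sigma_ks_k\|_1$. Therefore
\begin{equation}
\E_\sigma\Big\|\sum_k\sigma_ks_k\Big\|_1\le w_j .
\end{equation}
In particular $w_j=0$ forces $t=0$, so we may assume $w_j>0$.

Split $s_k=s_k'+s_k''$ as in Eq.~\eqref{e:K1}. Let $\tau'$ be the marginal of
$\sum_k\ket{s_k'}\bra{s_k'}$ on $B_jF_j$, and $\tau''$ the marginal of
$\sum_k\ket{s_k''}\bra{s_k''}$ on $E_{j-1}A_j$. Then
$\Tr\sqrt{\tau'}+\Tr\sqrt{\tau''}\le\sqrt3\,w_j$. For $\eta>0$ choose
\begin{equation}
f_k=(\Theta^{-1/2}\otimes\Xi^{-1/2})s_k',\quad
Z=\Xi^{-1/2}(\sqrt{\tau'}+\eta)\,\Xi^{-1/2},\quad
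G=\Theta^{-1/2}(\sqrt{\tau''}+\eta)\,\Theta^{-1/2}.
\end{equation}
The two terms of $\Phi$ that contain $Z$ add up to
\begin{equation}
\Tr[\sqrt{\tau'}+\eta]+\Tr[\tau'(\sqrt{\tau'}+\eta)^{-1}]\le2\Tr\sqrt{\tau'}+O(\eta).
\end{equation}
The two terms that contain $G$ are bounded in the same way. Hence
\begin{equation}
\inf_{f,Z,G}\Phi\le2\sqrt3\,w_j .
\label{e:inf}
\end{equation}
For a general pair $(\Theta,\Xi)$, mix it with a positive definite pair, with
weights $1-\eta$ and $\eta$. Since $\Phi$ is affine and nonnegative, its value at the
mixture is at least $1-\eta$ times its value at $(\Theta,\Xi)$. So
Eq.~\eqref{e:inf} holds for all pairs.

By the minimax theorem, and because $2\sqrt3<4$, a single choice of $(f,Z,G)$
satisfies
\begin{equation}
\max_\Theta\Phi_1+\max_\Xi\Phi_2\le4w_j .
\end{equation}
Take $Y=\openone_{A_j}\otimes Z$ in Eq.~\eqref{e:additive} for $\alpha_{j-1}(f)$. By
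Lemma~\ref{l:gram} the first term is at most $\max_\Xi\Phi_2$, and the second term is
at most $\max_\Theta\Phi_1$. Thus $\alpha_{j-1}(f)\le2w_j$. The symmetric choice
$X=G\otimes\openone_{B_j}$ gives $\beta_j(g)\le2w_j$.
\end{proof}

\subsection{Proof of Theorem \ref{t:kh}}

The lower bound is immediate. For the upper bound, take $t=f^{(j)}+g^{(j)}$ from
Lemma~\ref{l:split} for each $j$, and define
\begin{equation}
r^{(0)}=f^{(1)},\qquad
r^{(j)}=f^{(j+1)}-f^{(j)}=g^{(j)}-g^{(j+1)}\quad(0<j<K),\qquad
r^{(K)}=g^{(K)}.
\end{equation}
These families add up to $t$. For $0<j<K$, the triangle inequality and
Lemma~\ref{l:mono} give
\begin{align}
\alpha_j(r^{(j)})&\le\alpha_j(f^{(j+1)})+\alpha_{j-1}(f^{(j)})\le2(w_j+w_{j+1}),\\
\beta_j(r^{(j)})&\le\beta_j(g^{(j)})+\beta_{j+1}(g^{(j+1)})\le2(w_j+w_{j+1}).
\end{align}
With $w_0=w_{K+1}=0$, the same final bounds hold for $j=0$ and $j=K$, by the last
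part of Lemma~\ref{l:mono}. Apply Lemma~\ref{l:both} to each $r^{(j)}$ and add the
results:
\begin{equation}
\E_\sigma\Big\|\sum_k\sigma_kt_k\Big\|_\cb\le
4\sqrt{2\ln(D+1)}\sum_{j=0}^K(w_j+w_{j+1})
=8\sqrt{2\ln(D+1)}\sum_{j=1}^Kw_j .\qquad\square
\end{equation}

\section{From tensors to circuits}\label{a:circuits}

\subsection{The tensor of a circuit}

Let
$N^x=\bigotimes_{\ell=1}^L\sum_{b,b'}\ket b\bra{b'}\otimes
\mathcal E_\ell^x(\ket b\bra{b'})$
be the product of the Choi operators. It is a positive operator on
$E_L\otimes A_{L+1}$, a space of dimension at most $4^{nL}$. We pass between circuits
and contractions in two ways.

\emph{Dilation.} Replace each $\mathcal V_\ell$ by a Stinespring isometry $V_\ell$, and
carry its environment along in the memory. The predictions do not change, and the
final state becomes $u_LN^xu_L^\dagger$.

\emph{Completion.} Given contractions $V_1,\dots,V_L$, add one orthogonal vector
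$\ket\bot$ to each memory $W_1,\dots,W_L$, and extend the contractions by zero. Define
the channels
\begin{equation}
\mathcal V_\ell(\rho)=V_\ell\rho V_\ell^\dagger+
\Tr[(\openone-V_\ell^\dagger V_\ell)\rho]\;\ket{0,\bot}\bra{0,\bot}.
\end{equation}
Once the memory is in $\ket\bot$ it stays there. The final state is therefore the
direct sum of $u_LN^xu_L^\dagger$ and an operator supported on
$A_{L+1}\otimes\ket\bot$.

Now take two sequences of contractions $(V_\ell)$ and $(V_\ell')$, with memories
$W_\ell$ and $W_\ell'$ and associated maps $u_L$ and $u_L'$. Let
$M:A_{L+1}\otimes W_L\to A_{L+1}\otimes W_L'$ be a contraction. Expanding in the fixed
bases shows that
\begin{equation}
\Tr\big[M\,u_LN^xu_L'^\dagger\big]=
t^x[V_1,\dots,V_L,M,V_L'^\dagger,\dots,V_1'^\dagger],
\label{e:tx}
\end{equation}
where the tensor $t^x$ consists of the entries of $N^x$. It has $K=2L+1$ positions
and $D\le16^{nL}$.

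The real part of Eq.~\eqref{e:tx} is the output of a circuit, which we call the
\emph{doubled circuit}. It is the completion of the contractions
$(V_1\oplus V_1')/\sqrt2$, a vector, and $V_\ell\oplus V_\ell'$ for $\ell\ge2$, with
memories $W_\ell\oplus W_\ell'$. Its observable has off-diagonal blocks $M$ and
$M^\dagger$, and all its other blocks vanish.

\subsection{Proof of Theorem \ref{t:main}}

Put $t_k=t^{x_k}$. By dilation every $m_h(x)$ has the form \eqref{e:tx}. Conversely,
the doubled circuit realizes the real part of any such form, and a phase can be
absorbed into $M$. Therefore
\begin{equation}
T\mathcal C=\E_\sigma\Big\|\sum_k\sigma_kt_k\Big\|_\cb .
\label{e:Ccb}
\end{equation}

For the lower bound, let $H$ be a Hermitian contraction and $\ell\le L$. After
dilation,
\begin{equation}
\Tr[H\nabla_\ell(x)]=2\Real t^x[V_1,\dots,-iHV_\ell,\dots,V_L,M,
V_L^\dagger,\dots,V_1^\dagger].
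\end{equation}
Hence $\|\sum_k\sigma_k\nabla_\ell(x_k)\|_1\le2\|\sum_k\sigma_kt_k\|_\cb$ for all signs,
and $\mathcal D_\ell\le2\mathcal C$. The bound $\mathcal D_{L+1}\le\mathcal C$ is
immediate.

For the upper bound we compare $w_j$ with the gradients. In the doubled circuit only
the observable depends on $M$, so $w_{L+1}\le T\mathcal D_{L+1}$. Complex conjugation
of Eq.~\eqref{e:tx} exchanges the primed and unprimed contractions, so
$w_{2L+2-\ell}=w_\ell$. It remains to show that $w_\ell\le T\mathcal D_\ell$ for
$\ell\le L$.

Fix all the memories and all the arguments of Eq.~\eqref{e:tx} except $V_\ell$.
Enlarge $W_\ell$ to $W_\ell\oplus S$, where $S$ is a copy of
$A_\ell\otimes W_{\ell-1}$, and extend the next contraction by zero on $S$. In
position $\ell$ put the isometry
$V^0:\xi\mapsto\ket0\otimes\xi\in B_\ell\otimes S$. Let $h$ be the resulting doubled
circuit. It depends neither on $V_\ell$ nor on the signs.

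Given any contraction $V_\ell$ into $B_\ell\otimes W_\ell$, set
$J=V_\ell V^{0\dagger}$ and $H=i(J-J^\dagger)$, extended by zero to the rest of the
memory. The ranges of $V_\ell$ and $V^0$ are orthogonal, so $\|H\|_\infty\le1$ and
$-iHV^0=V_\ell$. Inserting $e^{-i\theta H}$ into $h$ replaces $V^0$ by
$e^{-i\theta H}V^0$ in Eq.~\eqref{e:tx}. Differentiating at $\theta=0$ gives
\begin{equation}
\Tr[H\nabla_\ell(x)]=\Real t^x[V_1,\dots,V_\ell,\dots,V_L,M,
V_L'^\dagger,\dots,V_1'^\dagger].
\end{equation}
A phase can be absorbed into $V_\ell$. Thus
$\sup_{V_\ell}|\sum_k\sigma_kt_k[V]|\le\|\sum_k\sigma_k\nabla_\ell(x_k)\|_1$ for all
signs, which proves $w_\ell\le T\mathcal D_\ell$.

Altogether $\sum_jw_j\le2T\sum_\ell\mathcal D_\ell$, and $\ln(D+1)\le nL\ln17$. The
upper bound follows from Theorem~\ref{t:kh} and Eq.~\eqref{e:Ccb}, since
$16\sqrt{2\ln17}<40$. \hfill$\square$

\subsection{Proof of Theorem \ref{t:info}}

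For $\Theta\in\mathcal P_L$ and $S>0$ on $E_L\otimes A_{L+1}$, let
\begin{equation}
\Psi(\Theta,S)=\Tr\big[\Theta\,(S+\E_xN^xS^{-1}N^x)\big].
\end{equation}
This function is linear in $\Theta$ and convex in $S$. The same linearity underlies
the geometric R\'enyi divergence of channels \cite{ff}.

For $\Theta>0$ put $\omega=[\E_x(\Theta^{1/2}N^x\Theta^{1/2})^2]^{1/2}$. By completion,
$\Theta^{1/2}N^x\Theta^{1/2}$ is, up to a fixed isometry, a direct summand of an
embedding. Hence $\Tr\omega\le\sqrt{\mathcal B^*}$. The choice
$S=\Theta^{-1/2}(\omega+\eta)\Theta^{-1/2}$ with $\eta\to0$ gives
$\inf_S\Psi\le2\sqrt{\mathcal B^*}$. This extends to singular $\Theta$ by the mixing
argument of Lemma~\ref{l:split}. By the minimax theorem, for each $\eta>0$ there is
one $S$, independent of the training set, such that
\begin{equation}
\Psi(\Theta,S)\le2\sqrt{\mathcal B^*}+\eta\qquad\text{for all }\Theta\in\mathcal P_L .
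\label{e:oneS}
\end{equation}

Fix a class $c'$ and let $O(c,x)=(1-\delta_{cc'})S^{-1/2}N^xS^{-1/2}\ge0$. For
$\theta>0$ put $G=\theta\,\E O-\frac12\theta^2\,\E O^2$. The inequalities
$e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\ln y\le y-1$ give $\ln\E e^{-\theta O}\le-G$.
For independent Hermitian matrices $X_k$ one has
$\E\Tr\exp\sum_kX_k\le\Tr\exp\sum_k\ln\E e^{X_k}$ \cite[Lemma~3.5.1]{tropp}. Therefore
\begin{equation}
\E_{\mathcal T}\Tr\exp\Big[TG-\theta\sum_kO(c_k,x_k)\Big]\le4^{nL}.
\end{equation}
Let $\lambda=\ln(4^{nL}N_C/\delta)$ and $\theta=\sqrt{2\lambda/T}$. By Markov's
inequality and a union bound, with probability at least $1-\delta$ the exponent is at
most $\lambda\openone$ for every $c'$. Dividing by $\theta T$ and conjugating by
$S^{1/2}$ gives
\begin{equation}
\E\big[(1-\delta_{cc'})N^x\big]-\frac1T\sum_k(1-\delta_{c_kc'})N^{x_k}
\le\sqrt{\frac\lambda{2T}}\,\big(S+\E_xN^xS^{-1}N^x\big).
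\end{equation}
This event does not refer to any circuit. Given $h$, dilate it, take the trace
against $u_L^\dagger\Pi_{c'}u_L\ge0$, and sum over $c'$. The left side becomes
$R(h)-R^{\mathcal T}(h)$. By Eq.~\eqref{e:oneS} the right side is at most
$\sqrt{\lambda/2T}\,(2\sqrt{\mathcal B^*}+\eta)$. The resulting bound holds with
probability at least $1-\delta$ for every $\eta>0$, and hence for $\eta=0$.
\hfill$\square$

\section{Examples}\label{a:examples}

\emph{Proof of Proposition \ref{p:hidden}(a).} Let $\Sigma=\sum_k\omega_k^2$, and work
on its support. The operators $Z_k=\omega_k\Sigma^{-1/2}$ satisfy
$\sum_kZ_k^\dagger Z_k=\openone$. Between the two data channels apply the isometry
\begin{equation}
V=\frac1{\sqrt2}\Big(\ket0\otimes\openone+\sum_k\sigma_k\ket k\otimes Z_k\Big),
\end{equation}
and return the bit produced by the measurement \eqref{e:Ok}. Then
$\sigma_km_h(k)=\Tr[\omega_k^2\Sigma^{-1/2}]$, so
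$\mathcal C\ge\Tr\sqrt\Sigma/T=\sqrt{\mathcal B/T}$.

In any circuit, let $\Lambda_k$ be the channel that takes $\omega_k$ to the final
state, and let $\tau$ be the minimizer in Eq.~\eqref{e:B}. The state $\Lambda_k(\tau)$
consists of a classical bit and the memory, and the memory marginal $\tau_W$ does not
depend on $k$. Thus $\Lambda_k(\tau)\le2\tau'$, where
$\tau'=\frac12\openone\otimes\tau_W$. The quantity $\Tr[\omega\tau^{-1}\omega]$ obeys
data processing \cite{petz}, so
\begin{equation}
\Tr\big[\Lambda_k(\omega_k)\,\tau'^{-1}\Lambda_k(\omega_k)\big]
\le2\Tr[\omega_k\tau^{-1}\omega_k].
\end{equation}
Averaging over $k$ gives $\hat{\mathcal B}^*\le2\mathcal B$. \hfill$\square$

\medskip
\emph{Proof of Proposition \ref{p:hidden}(b).} Let $\omega_k$ be the pure state
$a\ket0+s\ket k$, with $s=T^{-1/4}$ and $a=\sqrt{1-s^2}$. The gate
$\ket k\mapsto\sigma_k\ket k$, which fixes $\ket0$, gives $\mathcal C\ge2as\ge T^{-1/4}$.

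To bound $\mathcal D_3$ we may assume that the fixed hidden layer is an isometry,
since dilation cannot decrease the trace norm. Let $\psi_0,\dots,\psi_T$ be the images
of the basis vectors. The second data channel receives
\begin{equation}
a^2\psi_0\psi_0^\dagger+as(\psi_k\psi_0^\dagger+\psi_0\psi_k^\dagger)
+s^2\psi_k\psi_k^\dagger .
\end{equation}
The last term contributes at most $s^2T=\sqrt T$ to $T\mathcal D_3$. For any operators
$\xi_k$, the signed sum of the outputs has trace norm at most
\begin{equation}
\Big\|\sum_k\sigma_k\xi_k\Big\|_1+
\Big\|\sum_k\sigma_k\Tr_{B_2}[O_k\xi_k]\Big\|_1 .
\end{equation}
For $\xi_k=\psi_0\psi_0^\dagger$, each of these two norms has mean at most $\sqrt T$,
because $\|\sum_k\sigma_kO_k\|_\infty=\sqrt T$. For $\xi_k=\psi_k\psi_0^\dagger$, the first
norm equals $\sqrt T$. For the second, write $\psi^{(i)}=(\bra i\otimes\openone)\psi$, so
that
\begin{equation}
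\Tr_{B_2}[O_k\xi_k]=\psi_k^{(k)}\psi_0^{(0)\dagger}+\psi_k^{(0)}\psi_0^{(k)\dagger}.
\end{equation}
These two terms contribute at most $\E\|\sum_k\sigma_k\psi_k^{(k)}\|\le\sqrt T$ and
$\sum_k\|\psi_0^{(k)}\|\le\sqrt T$. Since $2as\le1$, we obtain
$T\mathcal D_3\le(1+2+3)\sqrt T$. \hfill$\square$

\medskip
\emph{Proof of Proposition \ref{p:code}.} We use the random self-reduction of
low-degree polynomials due to Beaver and Feigenbaum \cite{bf}. Let
$q=2^{\lceil\log_2(L+2)\rceil}$, and choose distinct nonzero
$r_0,\dots,r_L\in\mathbb F_q$. By interpolation there are $\mu_j\in\mathbb F_q$ with
$g(0)=\sum_j\mu_jg(r_j)$ for every polynomial $g$ of degree at most $L$. The $\ell$th
data channel permutes the basis $\{\ket y:y\in\mathbb F_q^L\}$ by
\begin{equation}
y\mapsto x+(r_\ell/r_{\ell-1})(y-x).
\end{equation}
Any starting point can be written as $y_0=x+r_0v$, and it then visits the points
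$y_j=x+r_jv$.

Given $F:\{0,1\}^L\to\{0,1\}$, let $\tilde F$ be its multilinear extension over
$\mathbb F_q$. Let $\phi:\mathbb F_q\to\mathbb F_2$ be additive with $\phi(1)=1$, and put
$F_j(y)=\phi(\mu_j\tilde F(y))$. Since $r\mapsto\tilde F(x+rv)$ has degree at most $L$,
\begin{equation}
\sum_{j=0}^LF_j(y_j)=F(x)\pmod2\qquad\text{for every }y_0 .
\end{equation}

(a) Start with $y$ maximally mixed and one memory qubit in $\ket0$. After $j$ data
channels, add $F_j(y)$ to the qubit. The last addition is part of the measurement,
which returns $F(x)$. Every intermediate state is maximally mixed on a subspace of
half the total dimension. Taking $\tau$ maximally mixed in Eq.~\eqref{e:B} gives
$\mathcal B\le2$.

(b) Start with the uniform superposition of the $d=2q^L$ vectors $\ket{y,z}$,
$z\in\{0,1\}$, and measure the Pauli operator $X$ on the qubit at the end. The diagonal
gates $(-1)^{zF_j(y)}$ give the output $(-1)^{F(x)}$. For any diagonal unitaries, and at
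any point of the circuit, all amplitudes of the state have modulus $d^{-1/2}$. The
back-propagated observable is a permutation matrix with phases. Each diagonal entry of
their commutator therefore has modulus at most $2/d$. Its signed average over $T$ inputs
has expected modulus at most $2/(d\sqrt T)$. Summing the $d$ entries proves the claim.
\hfill$\square$

\medskip
\emph{Proof of Proposition \ref{p:sensing}.} Let $g=\lceil\sqrt{\kappa L}\,\rceil$. Choose
$g^p$ grid points $y$ so that every $x$ is within distance $1/g$ of one of them, and set
$S=g^{-p}\sum_yN^y$. By data processing it suffices to consider dilated circuits. For such
a circuit $\tau=u_LSu_L^\dagger$ is a state, and $u_L^\dagger\tau^{-1}u_L\le S^{-1}$. With $y$
the grid point nearest to $x$,
\begin{equation}
\Tr[\rho_h(x)\tau^{-1}\rho_h(x)]\le
g^p\Tr\big[u_L\big(J^x(J^y)^{-1}J^x\big)^{\otimes L}u_L^\dagger\big].
\end{equation}
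By hypothesis, $J^x(J^y)^{-1}J^x$ is the Choi operator of a completely positive map that
multiplies the trace of a positive operator by at most $1+1/L$. The trace on the right is
that of the circuit with this map in place of each data channel. It is therefore at most
$(1+1/L)^L\le e$, and Eq.~\eqref{e:B} gives the result. \hfill$\square$

\end{document}
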